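# On the Optimal Iteration Complexity of Nonconvex Optimization with Convex Constraints under a Dual Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Pu and Luo proved that the smoothed proximal augmented Lagrangian method (ALM) reaches an $\epsilon$-stationary solution in $O(1/\epsilon^2)$ iterations. Their result assumes compactness, Slater's condition and a constant rank condition, and it needs a step size below an unknown threshold. We give an accelerated single-loop variant that works on any closed convex set and needs no such threshold. Under a dual error bound with constant $H$ and Hölder exponent $\theta\in(0,1]$, it takes $O(H^{1/\theta}\epsilon^{-1-1/\theta})$ iterations, independently of the dimensions and without knowing $H$ or $\theta$. We prove a matching lower bound for all deterministic first-order methods, and both bounds extend to arbitrary moduli. The rate is $O(1/\epsilon^2)$ under the assumptions of Zhang, Pu and Luo, and for almost all data on every compact convex set.

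## 1. Introduction

We study the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\ \ x\in\mathcal X, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, the set $\mathcal X$ is closed and convex, and $f$ is a possibly nonconvex function with Lipschitz gradient. An iteration may evaluate $\nabla f$, project onto $\mathcal X$, and multiply by $A$ and $A^T$.

Even without constraints, $\Omega(1/\epsilon^2)$ iterations are necessary [1]. Zhang, Pu and Luo [23] attain this order for (1.1) through a *dual error bound*, which bounds the error in a proximal subproblem by its constraint violation. We ask which complexity a given dual error bound permits, and whether one algorithm can attain it without knowing the bound.

### 1.1. Existing Algorithms for Problem (1.1)

**1.1.1. Penalty Methods and ALM.** If $f$ is bounded below on $\mathcal X$, an accelerated penalty method takes $O(\epsilon^{-3})$ iterations [6]. Compactness and Slater's condition lower the exponent to $5/2$ [9]. Li, Deng, Hu and Cui [8] obtain $O(\epsilon^{-5/2})$ in a single loop by extrapolating the multiplier, and theirs is the closest algorithm to ours. Dual cutting-plane solvers give $\widetilde O(\epsilon^{-2})$, with a constant that grows with $m$ [20, 26].

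**1.1.2. Methods with Optimal Dependence on a Matrix Condition Number.** Lower bounds proportional to the condition number of the constraint matrices are known for consensus problems [19] and affinely constrained composite problems [10]. Methods with inner loops nearly match them [19, 11].

**1.1.3. Smoothed Proximal ALM.** Zhang and Luo introduced this method and proved $O(\epsilon^{-2})$ complexity on boxes [21] and polyhedra [22]. The extension in [23] treats compact sets defined by smooth convex inequalities, under Slater's condition and the constant rank constraint qualification (CRCQ). Variants for functional constraints appear in [17, 25].

### 1.2. Error Bound Analysis

The analysis in [23] rests on a local Lipschitz dual error bound. Its admissible smoothing step $\beta$ is at most a multiple of the inverse square of the error bound constant, and its descent estimate yields an iteration count proportional to $1/\beta$. That constant comes from a compactness argument and is not available to the user.

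For minimax problems, Li, Zhu and So [7] derive Hölder dual error bounds from a Kurdyka–Łojasiewicz inequality. In terms of the Hölder exponent $\theta$, their complexity is $O(\epsilon^{-2/\theta})$.

### 1.3. Our Contribution

- **Upper bound.** Our method depends linearly on the error bound constant, with no logarithmic factor, and does not need to know it. Under a Hölder bound its exponent is $1+1/\theta$. This is below $2/\theta$ for $\theta<1$, and below $5/2$ for $\theta>2/3$.
- **Lower bound.** The complexity is optimal for every modulus of the error bound, up to a constant rescaling of $\epsilon$.
- **Weaker regularity conditions.** The rate $O(\epsilon^{-2})$ holds under the hypotheses of [23]. It also holds on every compact semialgebraic convex set for generic $b$, and on every compact convex set for almost every linear cost and $b$.

The main new tool is a potential function containing a Moreau envelope of the duality gap. It lets us accelerate the multiplier update even when the dual function has no quadratic growth or no maximizer.

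## 2. Main Result

### 2.1. Notations

Norms are Euclidean or spectral. We write $\mathcal P_{\mathcal C}$ for the projection onto $\mathcal C$ and $\mathcal N(x)$ for the normal cone of $\mathcal X$ at $x$. We also set
$$\mathcal F(r)=\{x\in\mathcal X: Ax-b=r\},\qquad \mathcal F=\mathcal F(0),\qquad f^*=\inf_{\mathcal F}f .$$

### 2.2. Stationary Solution Set of Problem (1.1)

We use the solution concept of [23].

**Definition 1.** A point $x\in\mathcal X$ is an *$\epsilon$-stationary solution* if, for some $y\in\mathbb R^m$,
$$\operatorname{dist}\big(0,\nabla f(x)+A^Ty+\mathcal N(x)\big)\le\epsilon,\qquad \|Ax-b\|\le\epsilon .$$
For $\epsilon=0$ we call $(x,y)$ a *KKT pair*.

### 2.3. The Accelerated Smoothed Proximal ALM

For $z\in\mathcal X$, let $w(z)=z-\nabla f(z)$ and
$$K(x,z;y)=f(z)+\langle\nabla f(z),x-z\rangle+\tfrac12\|x-z\|^2+\langle y,Ax-b\rangle .$$
This is the proximal Lagrangian of [23] with $f$ linearized and the penalty term omitted. Define
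$$d(y,z)=\min_{x\in\mathcal X}K(x,z;y),\qquad P(z)=\min_{x\in\mathcal F}K(x,z;0).$$
The respective minimizers are
$$x(y,z)=\mathcal P_{\mathcal X}(w(z)-A^Ty),\qquad x(z)=\mathcal P_{\mathcal F}(w(z)).$$
The *constraint residual* is $r(y,z)=Ax(y,z)-b$, and the *dual error* is $e(y,z)=x(y,z)-x(z)$. Since the multiplier term of $K$ is constant on each $\mathcal F(r)$,
$$x(y,z)=\mathcal P_{\mathcal F(r)}(w(z))\quad\text{for } r=r(y,z). \tag{2.1}$$

**Algorithm 1 (Accelerated Smoothed Proximal ALM).** The input is $z^0\in\mathcal X$ and $\Delta>0$. Initially $\lambda=1$.

A *run* sets $\beta=\lambda/1000$ and $\bar y^0=v^0=0$, and performs for $t=0,1,\dots$
$$\begin{aligned}
y^t&=\bar y^t+(1-\lambda)v^t,\\
x^t&=\mathcal P_{\mathcal X}\big(z^t-\nabla f(z^t)-A^Ty^t\big),\\
\bar y^{t+1}&=y^t+Ax^t-b,\qquad v^{t+1}=\bar y^{t+1}-\bar y^t,\\
z^{t+1}&=z^t+\beta(x^t-z^t).
\end{aligned}$$
Let $R_t^2=\|x^t-z^t\|^2+\|Ax^t-b\|^2$. As soon as $\beta\sum_{i\le t}R_i^2>32\Delta$, halve $\lambda$ and begin a new run from $z^0$.

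If $\mathcal X$ is a product, the $x$-update separates over the blocks, so multi-block problems need no separate algorithm.

### 2.4. Assumptions

**Assumption 1.**

1. $\mathcal X$ is closed and convex, $\mathcal F\neq\emptyset$, and $f^*>-\infty$.
2. $\|A\|\le1$, and $\nabla f$ is $\frac14$-Lipschitz on $\mathcal X$.
3. $\Delta\ge P(z^0)-\min\{f^*,d(0,z^0)\}$.

Item 2 is a normalization. Dividing $f$ and $(A,b)$ by constants only rescales the two residuals in Definition 1. It implies
$$f(x)\le K(x,z;0)\le f(x)+\|x-z\|^2\qquad(x,z\in\mathcal X). \tag{2.2}$$
Item 3 holds with $\Delta=f(z^0)-\inf_{\mathcal X}f$ if this is finite and $z^0$ is feasible. It holds with $\Delta=M\|\nabla f(z^0)\|+M^2$ if $\mathcal X$ has diameter $M$.

**Definition 2 (Error Bound Constant).** For $\delta\ge0$, let $\sigma(\delta)$ be the least $\sigma\ge1$ such that
$$\|e(y,z)\|\le\sigma\|r(y,z)\|+\tfrac1{40}\|x(y,z)-z\|+\delta\qquad\text{for all } y\in\mathbb R^m,\ z\in\mathcal X. \tag{2.3}$$
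If there is no such $\sigma$, put $\sigma(\delta)=\infty$.

**Definition 3 (Modulus).** A *modulus* is an increasing bijection $\omega$ of $[0,\infty)$ such that $\omega(s)/s$ is nonincreasing and at least $1$. Problem (1.1) *has modulus $\omega$* if $\|e(y,z)\|\le\omega(\|r(y,z)\|)$ for all $y$ and all $z\in\mathcal X$.

For example, take the set $\{x:|x_1|^{1/\theta}\le x_2\}$ with the constraint $x_2=0$. Slater's condition fails, but the problem has modulus $2\max\{s^\theta,s\}$.

Treating $s\le\omega^{-1}(\delta)$ and $s>\omega^{-1}(\delta)$ separately gives $\omega(s)\le\delta+s\delta/\omega^{-1}(\delta)$. Hence a problem with modulus $\omega$ satisfies
$$\sigma(\delta)\le\delta/\omega^{-1}(\delta)\qquad(\delta>0). \tag{2.4}$$

### 2.5. Convergence Result

**Theorem 1.** *Let Assumption 1 hold.*

1. *For every $\epsilon>0$, Algorithm 1 produces an $\epsilon$-stationary solution $x^t$, with multiplier $y^t$, within*
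$$4\,\sigma(\epsilon/25)\,\big(5\cdot10^4\,\Delta/\epsilon^2+1\big)$$
*iterations, counted over all runs. If the problem has modulus $\omega$ and $\epsilon^2\le\Delta$, this is*
$$O\!\left(\frac{\Delta}{\epsilon\,\omega^{-1}(\epsilon/25)}\right).$$
2. *If $\sigma(0)<\infty$, there are finitely many runs, and every limit point of $(x^t,y^t)$ is a KKT pair.*

The numerical constants have not been optimized.

For the lower bound, a *first-order method* accesses the problem through queries $(x,y)$. Each query returns $\mathcal P_{\mathcal X}(x)$, $Ax-b$, $A^Ty$, and the values of $f$ and $\nabla f$ at $\mathcal P_{\mathcal X}(x)$. An iteration of Algorithm 1 uses three queries.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\omega$ be a modulus and let $0<\epsilon\le c_0\sqrt\Delta$. For every deterministic first-order method there is a problem with compact $\mathcal X$ and modulus $\omega$, satisfying Assumption 1 with $z^0=0$, on which the method needs at least*
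$$\frac{c_0\,\Delta}{\epsilon\,\omega^{-1}(C_0\epsilon)}$$
*queries to output an $\epsilon$-stationary solution.*

**Corollary 1.** *For $\omega(s)=H\max\{s^\theta,s\}$ with $H\ge1$ and $\theta\in(0,1]$, the optimal deterministic dimension-free complexity for small $\epsilon$ is*
$$\Theta\big(H^{1/\theta}\Delta\,\epsilon^{-1-1/\theta}\big),$$
*with constants depending only on $\theta$. For a general modulus, it is $O(\epsilon^{-2})$ if and only if $\omega(s)=O(s)$ as $s\to0$.*

The class in Theorem 2 prescribes no diameter and no Slater margin, and we do not claim optimality when those are prescribed too. In that case Theorem 1 also recovers the known exponent $5/2$; see Remark 1.

**Theorem 3.** *Let Assumption 1 hold, with $\mathcal X$ compact and $b\in\operatorname{int}(A\mathcal X)$. Then $\sigma(0)<\infty$, and so Algorithm 1 has complexity $O(\epsilon^{-2})$, in each of the following cases.*

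- **(a)** *$\mathcal X=\{x:h_i(x)\le0,\ i=1,\dots,\ell\}$, where the $h_i$ are convex with Lipschitz gradients and all negative at some feasible point. CRCQ holds at every stationary solution $x^*$. That is, for each set $I$ of indices active at $x^*$, the matrix $Q_I(x)=[A^T,(\nabla h_i(x))_{i\in I}]$ has constant rank near $x^*$.*
- **(b)** *$\mathcal X$ is semialgebraic, and $b$ avoids a semialgebraic set of dimension less than $m$ that depends only on $\mathcal X$ and $A$.*
- **(c)** *$f=\tilde f+\langle q,\cdot\rangle$, and $(q,b)$ avoids a Lebesgue null set that depends only on $\tilde f$, $\mathcal X$ and $A$.*

*In case (c), any run with $\lambda\le1/\sigma(0)$ converges R-linearly to a KKT pair.*

Case (a) is the setting of [23]. There, $b\in\operatorname{int}(A\mathcal X)$ holds once redundant rows of $A$ are deleted, which does not affect the finiteness of $\sigma(0)$. Case (b) includes compact sets defined by second-order cone or semidefinite constraints.

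## 3. Convergence Analysis

### 3.1. The Potential Function

Fix a run. Let $G(y,z)=P(z)-d(y,z)$, which is nonnegative by weak duality, and let $u^t=\bar y^t+\frac{1-\lambda}{\lambda}v^t$. The potential function is
$$\phi^t=P(z^t)+2G(\bar y^t,z^t)+\tfrac12\|v^t\|^2+\min_{y'}\Big\{G(y',z^t)+\tfrac{\lambda^2}2\|y'-u^t\|^2\Big\}. \tag{3.1}$$
By (2.2) and Assumption 1,
$$\phi^t\ge P(z^t)\ge f^*,\qquad \phi^0\le P(z^0)+3G(0,z^0)\le f^*+4\Delta. \tag{3.2}$$

Adding a duality gap to a proximal value function is the idea of [21, 23], and $P$ is the forward–backward envelope of [16]. Moreau envelopes serve as potentials in [2], and are evaluated at an extrapolated point in [12]. Here the envelope is taken in the multiplier, and we apply the error bound at its minimizer instead of at the iterate.

We drop the index $t$ and mark the next iterate by $+$. Let $\hat y$ be the minimizer in (3.1), and put
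$$s=x-z,\quad r=Ax-b,\quad \hat x=x(\hat y,z),\quad \hat r=r(\hat y,z),\quad D^2=\frac{\|\hat r\|^2}{\lambda^2}+\|\hat x-x\|^2 .$$
The function $d(\cdot,z)$ is concave, with $1$-Lipschitz gradient $r(\cdot,z)$. The updates and the optimality of $\hat y$ give
$$v^+=(1-\lambda)v+r,\quad u^+=u+r/\lambda,\quad y=(1-\lambda)\bar y+\lambda u,\quad \hat r=\lambda^2(\hat y-u). \tag{3.3}$$

### 3.2. Three Descent Lemmas

**Lemma 1 (Dual Ascent).** *For every $y'$,*
$$G(\bar y^+,z)\le G(y',z)+\langle r,y'-y\rangle-\tfrac12\|r\|^2-\tfrac12\|x(y',z)-x\|^2 .$$

*Proof.* Since $\bar y^+=y+r$, smoothness gives $d(\bar y^+,z)\ge d(y,z)+\frac12\|r\|^2$. Strong convexity of $K(\cdot,z;y')$ gives
$$d(y',z)+\tfrac12\|x(y',z)-x\|^2\le K(x,z;y')=d(y,z)+\langle r,y'-y\rangle .$$
Combine the two inequalities. ∎

**Lemma 2 (Momentum Descent).** *We have*
$$\begin{aligned}
&2G(\bar y^+,z)+\tfrac12\|v^+\|^2+\tfrac{\lambda^2}2\|\hat y-u^+\|^2\\
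&\qquad\le 2G(\bar y,z)+\tfrac12\|v\|^2+\tfrac{\lambda^2}2\|\hat y-u\|^2-\tfrac\lambda2\big(D^2+\|v\|^2\big).
\end{aligned}$$

*Proof.* Omit the argument $z$, and put $\tilde v=(1-\lambda)v=y-\bar y=\lambda(u-\bar y)$. Lemma 1 at $y'=\bar y$ gives
$$G(\bar y^+)+\tfrac12\|v^+\|^2\le G(\bar y)+\tfrac12\|\tilde v\|^2. \tag{3.4}$$
As in the usual analysis of Nesterov's method [13], average Lemma 1 at $\bar y$ and $\hat y$ with weights $1-\lambda$ and $\lambda$. By (3.3), the terms involving $r$ sum to
$$\lambda\langle r,\hat y-u\rangle-\tfrac12\|r\|^2=\tfrac{\lambda^2}2\big(\|\hat y-u\|^2-\|\hat y-u^+\|^2\big).$$
Therefore
$$G(\bar y^+)+\tfrac{\lambda^2}2\|\hat y-u^+\|^2\le G(\bar y)+\tfrac{\lambda^2}2\|\hat y-u\|^2-\lambda\big(G(\bar y)-G(\hat y)\big)-\tfrac\lambda2\|\hat x-x\|^2. \tag{3.5}$$
Convexity of $G$ and (3.3) give
$$G(\bar y)-G(\hat y)\ge\langle\hat r,\hat y-\bar y\rangle=\frac{\|\hat r\|^2}{\lambda^2}+\frac{\langle\hat r,\tilde v\rangle}{\lambda}\ge\frac{\|\hat r\|^2}{2\lambda^2}-\frac{\|\tilde v\|^2}2 .$$
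Insert this into (3.5), add (3.4), and use $(1+\lambda)\|\tilde v\|^2\le(1-\lambda)\|v\|^2$. ∎

**Lemma 3 (Proximal Descent).** *For every $y'$,*
$$\begin{aligned}
P(z^+)-P(z)&\le-\tfrac34\beta\|s\|^2+\tfrac54\beta\|s\|\,\|e(y,z)\|+\tfrac58\beta^2\|s\|^2,\\
G(y',z^+)-G(y',z)&\le\tfrac54\beta\|s\|\,\|e(y',z)\|+\tfrac{25}{32}\beta^2\|s\|^2 .
\end{aligned}$$

*Proof.* Write $e=e(y,z)$, so that $x(z)-z=s-e$. Using $x(z)$ as a candidate for $P(z^+)$ gives
$$\begin{aligned}
P(z^+)-P(z)\le{}&\big[f(z^+)-f(z)-\beta\langle\nabla f(z^+),s\rangle\big]+\langle\nabla f(z^+)-\nabla f(z),s-e\rangle\\
&-\beta\langle s-e,s\rangle+\tfrac12\beta^2\|s\|^2 .
\end{aligned}$$
The bracket is at most $\frac18\beta^2\|s\|^2$, and the next term is at most $\frac14\beta\|s\|(\|s\|+\|e\|)$. This proves the first inequality.

The gap depends on $z$ only through $w=w(z)$:
$$G(y',z)=\tfrac12\operatorname{dist}^2(w,\mathcal F)-\min_{x'\in\mathcal X}\big\{\tfrac12\|x'-w\|^2+\langle y',Ax'-b\rangle\big\}. \tag{3.6}$$
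The first term has the $1$-Lipschitz gradient $w-x(z)$. The minimum is convex in $w$, with gradient $w-x(y',z)$. Thus
$$G(y',z^+)-G(y',z)\le\langle e(y',z),w^+-w\rangle+\tfrac12\|w^+-w\|^2 .$$
Finally, $\|w^+-w\|\le\frac54\beta\|s\|$. ∎

### 3.3. Sufficient Decrease of Potential Function

**Lemma 4.** *If $\lambda\le1/\sigma(\delta)$, then*
$$\phi^t-\phi^{t+1}\ge\tfrac\beta4\big(R_t^2+\|v^t\|^2\big)-50\beta\delta^2 .$$

*Proof.* By (2.3) at $\hat y$,
$$\|e(\hat y,z)\|\le\|\hat r\|/\lambda+\tfrac1{40}\|\hat x-x\|+\tfrac1{40}\|s\|+\delta .$$
Since $\|A\|\le1$ and $\lambda\le1$,
$$\|x(\bar y^+,z)-x\|\le\|r\|\le\|\hat r\|/\lambda+\|\hat x-x\|\le\sqrt2D. \tag{3.7}$$
By the triangle inequality, each of $e(\hat y,z)$, $e(y,z)$ and $e(\bar y^+,z)$ has norm at most
$$2\|\hat r\|/\lambda+\tfrac{81}{40}\|\hat x-x\|+\tfrac1{40}\|s\|+\delta\ \le\ B:=3D+\tfrac1{40}\|s\|+\delta .$$

Use $\hat y$ as a candidate in the minimum defining $\phi^+$. Apply Lemma 3 to $P$, to $2G(\bar y^+,\cdot)$ and to $G(\hat y,\cdot)$, and then apply Lemma 2. The result is
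$$\phi^+-\phi\le-\tfrac\lambda2(D^2+\|v\|^2)-\tfrac34\beta\|s\|^2+5\beta B\|s\|+3\beta^2\|s\|^2 .$$
Young's inequality gives
$$15\beta D\|s\|\le\tfrac\lambda4D^2+225\tfrac{\beta^2}{\lambda}\|s\|^2,\qquad 5\beta\delta\|s\|\le\tfrac\beta8\|s\|^2+50\beta\delta^2 .$$
Because $225\beta/\lambda+3\beta<\frac14$, we obtain
$$\phi-\phi^+\ge\tfrac\lambda4D^2+\tfrac\lambda2\|v\|^2+\tfrac\beta4\|s\|^2-50\beta\delta^2 .$$
The claim follows from (3.7) and $\lambda=1000\beta$. ∎

**Proof of Theorem 1.** The projection step gives
$$\nabla f(x^t)-\nabla f(z^t)+z^t-x^t\in\nabla f(x^t)+A^Ty^t+\mathcal N(x^t). \tag{3.8}$$
Hence $x^t$ is $\frac54R_t$-stationary. Call an iteration *successful* if $R_t\le\frac45\epsilon$.

By the restart test, each run contributes at most
$$\frac{32\Delta}{\beta(4\epsilon/5)^2}+1=\frac{5\cdot10^4\,\Delta}{\lambda\epsilon^2}+1$$
iterations up to and including the first success.

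Let $\delta=\epsilon/25$ and $\sigma=\sigma(\delta)$, which we may assume finite. Consider a run with $\lambda\le1/\sigma$. At an unsuccessful iteration $50\delta^2<R_t^2/8$, so Lemma 4 gives $\phi^t-\phi^{t+1}\ge\beta R_t^2/8$. By (3.2), this run cannot restart before a success.

The values of $1/\lambda$ used up to the first success are therefore distinct powers of two below $2\sigma$. Their sum and their number are both less than $4\sigma$. Together with (2.4), this proves part 1.

If $\lambda\le1/\sigma(0)$, Lemma 4 and (3.2) give $\beta\sum_tR_t^2\le16\Delta$, so the run never ends. Thus a last run exists when $\sigma(0)<\infty$. In that run $\sum_tR_t^2<\infty$, by the restart test. Part 2 follows from (3.8), since $\mathcal N$ has a closed graph. ∎

## 4. Proof of the Lower Bound (Theorem 2)

We use the zero-chain and rotation arguments of [1, 14]. Lengthening a nonconvex chain by inner chains is also a known device [19, 10, 15, 24].

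Two further ingredients are needed for a general modulus. All inner chains share one small ball, which caps the dual error. Auxiliary variables $\nu_j$ then exclude the nearly feasible stationary points that this cap would create. Symbols introduced in this section are local to it.

### 4.1. The Hard Instance

Fix integers $N,T\ge1$. The variable is $x=(\xi,\nu,s)$, where $\nu,s\in\mathbb R^T$ and
$$\xi_j=(a_j,u_j,c_j,g_j)\in\mathbb R\times\mathbb R^N\times\mathbb R\times\mathbb R,\qquad j=1,\dots,T .$$
Let $\mathcal K$ be the cone of all $\xi$ such that, for each $j$,
$$a_j/\sqrt N\ge u_{j,1}\ge\dots\ge u_{j,N}\ge c_j/\sqrt N\ge0,\qquad g_j\ge c_j .$$
Put
$$\mathcal X_0=\{x:\ \xi\in\mathcal K,\ \|\xi\|\le1,\ \nu\ge0,\ s\in[0,1]^T\}.$$

Let $b=0$. Let $Ax$ list the consecutive differences of each vector $(a_j/\sqrt N,u_j,c_j/\sqrt N)$, divided by two, so that $\|A\|\le1$. With $s_0=1$, define
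$$f_0(x)=\sum_{j=1}^T\Big[\nu_j(g_j-a_j)-s_{j-1}(1-s_j^2)a_j-s_j(1-s_j)c_j-\tfrac52s_j^2\Big].$$

On $\mathcal X_0$ we have $a_j,c_j,s_j\in[0,1]$, and each row of $\nabla^2f_0$ has absolute sum at most $13$. At feasible points $a_j=c_j\le g_j$, so $f_0\ge-4T$. Also $f_0(0)=0$ and $\|\nabla f_0(0)\|=1$.

### 4.2. Technical Lemmas

In the next two lemmas, $\mathcal N$ and $\mathcal F(r)$ refer to $\mathcal X_0$.

**Lemma 5.** *Let $\rho=1/40$. If $x\in\mathcal X_0$ and $\operatorname{dist}(0,\nabla f_0(x)+A^Ty+\mathcal N(x))\le\rho$ for some $y$, then $s_j=1$ for all $j$.*

*Proof.* Every direction $h\in\ker A$ that is feasible for $\mathcal X_0$ at $x$ satisfies
$$\langle\nabla f_0(x),h\rangle\ge-\rho\|h\|. \tag{4.1}$$
Suppose that $J=\{j:s_j<1\}$ is nonempty. Let $i=\min J$, so that $s_{i-1}=1$. We have
$$\partial_{s_j}f_0\le2s_{j-1}s_ja_j-c_j+2s_jc_j-5s_j\le-c_j-s_j .$$
Apply (4.1) to the direction that raises $s_j$ by $c_j+s_j$ for $j\in J$. Then apply it to the direction that raises $\nu$ by the positive part of $a-g$. This gives
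$$\|c_J\|\le\rho,\qquad s_i\le\rho,\qquad \|a\|\le\|g\|+\rho. \tag{4.2}$$

Let $\pi_j$ be the direction with $\xi_j=(1,\mathbf 1/\sqrt N,1,1)$ and all other entries zero. It lies in $\ker A$, has norm $2$, and satisfies
$$\langle\nabla f_0,\pi_j\rangle=-s_{j-1}(1-s_j^2)-s_j(1-s_j).$$
This is zero for $j\notin J$, and at most $-(1-\rho^2)$ for $j=i$. If $\|\xi\|<1$, the direction $\pi_i$ contradicts (4.1).

Now let $\|\xi\|=1$. Since $\|u_j\|\le a_j$ and $c_j\le a_j$, we have $1\le3\|a\|^2+\|g\|^2$. By (4.2), $\|g\|\ge\frac12-\rho$. Define
$$\zeta=\sum_{j\notin J}c_j\pi_j+\sum_{j=1}^T(g_j-c_j)\mathbf e_{g_j},$$
where $\mathbf e_{g_j}$ is the coordinate vector of $g_j$.

Then $A\zeta=0$ and $\xi-\zeta\in\mathcal K$. Also $0\le\zeta\le\xi$ entrywise, so $\|\zeta\|\le1$. Moreover,
$$\langle\nabla f_0,\zeta\rangle=\sum_j\nu_j(g_j-c_j)\ge0,\qquad \langle\xi,\zeta\rangle\ge\|g\|^2-\sum_{j\in J}g_jc_j\ge\|g\|(\|g\|-\rho)>\tfrac15 .$$
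The direction $h=\pi_i-10\zeta$ is feasible for $\mathcal K$ and has $\langle\xi,h\rangle<0$, so it is feasible for $\mathcal X_0$. But $\|h\|\le12$ and $\langle\nabla f_0,h\rangle\le-(1-\rho^2)<-12\rho$, contradicting (4.1). ∎

**Lemma 6.** *For every $w$ and every $r\in A\mathcal X_0$,*
$$\|\mathcal P_{\mathcal F(r)}(w)-\mathcal P_{\mathcal F(0)}(w)\|\le\min\{8N\|r\|,\,2\}.$$

*Proof.* The two projections have the same $\nu$ and $s$, so we work in the $\xi$-coordinates. The bound $2$ follows from $\|\xi\|\le1$.

Let $\xi^r$ solve $A\xi=r$ with $c=g=0$. Then $\mathcal K_r:=\{\xi\in\mathcal K:A\xi=r\}$ equals $\xi^r+\mathcal K_0$. Summing the differences in each block $r_j\in\mathbb R^{N+1}$ gives
$$\eta^2:=\|\xi^r\|^2\le8N\sum_j\|r_j\|_1^2\le16N^2\|r\|^2 .$$
It suffices to prove the bound $2\eta$ when $\eta<1$.

In that case $\xi^r$ lies strictly inside the unit ball, so the ball constraint has a Lagrange multiplier. Thus the projection of $w$ onto $\mathcal K_r\cap\{\|\xi\|\le1\}$ is $\xi'=\mathcal P_{\mathcal K_r}(\mu w)$ for some $\mu\in(0,1]$, where $\mu=1$ or $\|\xi'\|=1$.

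Put $p=\mathcal P_{\mathcal K_0}(w)$. The map $I-\mathcal P_{\mathcal K_0}$ is nonexpansive and $\mathcal K_0$ is a cone, so $\|\xi'-\mu p\|\le\eta$. Hence
$$\min\{\|p\|,1-\eta\}\le\mu\|p\|\le\min\{\|p\|,1+\eta\}.$$
It follows that $\mu p$ is within $\eta$ of $p/\max\{1,\|p\|\}$, which is the projection for $r=0$. ∎

**Proof of Theorem 2.** Let $\tau=2560\epsilon$ and $\kappa=2\tau/\omega^{-1}(2\tau)$. We prove a lower bound of order $\kappa\Delta/\epsilon^2$, which is the claim with $C_0=5120$.

If $\kappa<8$, we use [1]: for functions with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, deterministic methods need $\Omega(L\Delta/\epsilon^2)$ queries to find a point with $\|\nabla f\|\le\epsilon$. Take $A=0$, $b=0$, and a ball $\mathcal X$ whose interior contains the queries and the output. Then $e\equiv0$, and the claim follows.

*Scaling.* Let $\kappa\ge8$, $N=\lfloor\kappa/8\rfloor$ and $T=\lfloor16\Delta/\tau^2\rfloor$. For small $c_0$ we have $T\ge1$. Set
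$$\mathcal X=\tau\mathcal X_0,\qquad f(x)=\tfrac{\tau^2}{64}f_0(x/\tau).$$
The gradient of $f$ is $\frac14$-Lipschitz, and
$$P(0)\le0,\qquad f^*\ge-T\tau^2/16\ge-\Delta,\qquad d(0,0)\ge-\tfrac12(\tau/64)^2\ge-\Delta .$$
So Assumption 1 holds. By (2.1) and Lemma 6,
$$\|e(y,z)\|\le\min\{\kappa\|r(y,z)\|,2\tau\}\le\omega(\|r(y,z)\|).$$
The last step uses the two monotonicity properties in Definition 3. By Lemma 5, every $\epsilon$-stationary solution has $s_T\ne0$.

*The chain.* Order the coordinates in $Q=T(N+3)$ groups, listing for $j=1,\dots,T$
$$\{a_j,g_j,\nu_j\},\ \{u_{j,1}\},\ \dots,\ \{u_{j,N}\},\ \{c_j\},\ \{s_j\}.$$
Each row of $A$ involves two consecutive groups, and we assign it to the earlier one.

Suppose a query $(x,y)$ is supported on the first $k$ groups. Zeroing all later groups maps $\mathcal X$ into itself, so $\mathcal P_{\mathcal X}(x)$ is supported on the first $k$ groups too. The formulas for $A$ and $f_0$ show that the other answers are supported on the first $k+1$ groups.

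*Rotation.* Present the instance as $(U\mathcal X,\ f\circ U^T,\ VAU^T)$, where $U$ and $V$ have orthonormal columns and $Q$ more rows than columns. This preserves all the properties established above.

On receiving query $k$, choose the columns of $U$ and $V$ in group $k$ orthogonal to the earlier columns and to queries $1,\dots,k$. In the original coordinates, query $k$ is then supported on the first $k-1$ groups. Its answer therefore involves only columns already chosen.

Treat the output as one more query. Any output made after fewer than $Q$ queries has $s_T=0$ and is not $\epsilon$-stationary. Moreover, $Q\ge\kappa\Delta/\tau^2$.

*Compactness.* Add the bounds $\nu_j\le W$, where $W$ exceeds the norms of these finitely many queries and the output. This changes neither the answers nor the normal cone at the output. The estimates for the modulus and for $\Delta$ remain valid, and $\mathcal X$ is now compact. ∎

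## 5. Proof of the Strong Dual Error Bound (Theorem 3)

Here $\mathcal X$ is compact with diameter $M$, and $A\mathcal X$ contains the ball of radius $2\rho>0$ about $b$. The letter $C$ denotes constants that depend on the instance.

### 5.1. Technical Lemmas

If $x=\mathcal P_{\mathcal X}(w-A^Ty)$ and $x'=\mathcal P_{\mathcal X}(w-A^Ty')$, firm nonexpansiveness gives
$$\|x-x'\|^2\le\langle y'-y,\,Ax-Ax'\rangle. \tag{5.1}$$
The next lemma is the weak dual error bound of [23] in our notation.

**Lemma 7.** *For $w$ in a bounded set and $\|r\|\le\rho$, there is $y$ with $\mathcal P_{\mathcal F(r)}(w)=\mathcal P_{\mathcal X}(w-A^Ty)$, and all such $y$ are uniformly bounded. Consequently,*
$$\|\mathcal P_{\mathcal F(r)}(w)-\mathcal P_{\mathcal F(r')}(w)\|^2\le C\|r-r'\|\qquad(\|r\|,\|r'\|\le\rho).$$

*Proof.* A multiplier exists because $b+r\in\operatorname{int}(A\mathcal X)$. Let $x=\mathcal P_{\mathcal F(r)}(w)$ and suppose $y\neq0$. Choose $x'\in\mathcal X$ with $A(x'-x)=-\rho y/\|y\|$. The inequality $\langle w-A^Ty-x,x'-x\rangle\le0$ gives $\rho\|y\|\le M\|w-x\|$. The last claim follows from (5.1). ∎

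For each $z\in\mathcal X$, fix $y(z)$ with $x(y(z),z)=x(z)$.

**Lemma 8.**

1. *Suppose that for each KKT pair $(x^*,y^*)$, inequality (2.3) holds with $\delta=0$ and some finite $\sigma$ for all $(z,y)$ near $(x^*,y^*)$. Then $\sigma(0)<\infty$.*
2. *If $y^*$ is isolated among the multipliers of $x^*$, then $y(z)\to y^*$ as $z\to x^*$.*

*Proof.* If $\sigma(0)=\infty$, there are $(y_k,z_k)$ with
$$M\ge\|e(y_k,z_k)\|>k\|r(y_k,z_k)\|+\tfrac1{40}\|x(y_k,z_k)-z_k\| .$$
Then $r(y_k,z_k)\to0$. By Lemma 7, the $y_k$ are bounded and $e(y_k,z_k)\to0$. Hence $x(y_k,z_k)-z_k\to0$. A subsequence of $(z_k,y_k)$ therefore converges to a KKT pair, contradicting the local bound.

For part 2, the multipliers of $x^*$ form a convex set, so $y^*$ is the only one. The vectors $y(z)$ are bounded, and each of their limit points as $z\to x^*$ is a multiplier of $x^*$. ∎

### 5.2. The Local Error Bounds

**Proof of Theorem 3.** Fix a KKT pair $(x^*,y^*)$. Put $w^*=w(x^*)$ and $\zeta^*=w^*-A^Ty^*$, so that $\mathcal P_{\mathcal X}(\zeta^*)=x^*$. We verify the hypothesis of Lemma 8(1) in each case.

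*Case (a).* We follow the basic-set argument of [23]. Choose a closed ball $\mathcal B$ about $x^*$ on which the ranks in CRCQ are constant and the inactive constraints stay inactive. If $Q_I$ has full column rank somewhere in $\mathcal B$, its least singular value is bounded away from zero on $\mathcal B$.

By Lemma 7, $x=\mathcal P_{\mathcal F(r)}(w)$ lies in $\mathcal B$ for $(w,r)$ near $(w^*,0)$. Choose inequality multipliers $\mu\ge0$ for this projection with minimal support $I$. Then
$$w-x=Q_I(x)(y,\mu).$$
Since $A$ has full row rank, minimality forces $Q_I(x)$ to have full column rank. In particular, $(y,\mu)$ is uniformly bounded.

Suppose that $r$ and $r'$ lead to the same $I$ for the same $w$. Subtracting the two equations gives
$$Q_I(x)(y-y',\mu-\mu')=x'-x+\big(Q_I(x')-Q_I(x)\big)(y',\mu').$$
Thus $\|y-y'\|\le C\|x-x'\|$, and (5.1) yields $\|x-x'\|\le C\|r-r'\|$.

The connected curve $\{\mathcal P_{\mathcal F(\alpha r)}(w):0\le\alpha\le1\}$ is therefore covered by at most $2^\ell$ sets of diameter at most $C\|r\|$. So its diameter is at most $2^\ell C\|r\|$, and (2.1) gives the local bound.

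*Case (b).* Sard-type theorems are a standard route to generic regularity; see [3]. Ioffe's theorem [5, Theorem 1], for a continuous semialgebraic map $S:\mathbb R^n\to\mathbb R^m$, states the following. If $b$ avoids a semialgebraic set of dimension less than $m$, then every $\zeta^*\in S^{-1}(b)$ has a constant $\kappa$ with
$$\operatorname{dist}(\zeta,S^{-1}(b'))\le\kappa\|S(\zeta)-b'\|\qquad\text{for }(\zeta,b')\text{ near }(\zeta^*,b).$$
We apply it to $S=A\circ\mathcal P_{\mathcal X}$.

Let $J$ be the derivative of $\mathcal P_{\mathcal X}$ at a point $\zeta$ of differentiability in a small ball about $\zeta^*$. Taking $b'=S(\zeta)+\alpha h$ and letting $\alpha\downarrow0$ shows that every $h$ equals $AJp$ for some $\|p\|\le\kappa\|h\|$.

The projection is the $1$-Lipschitz gradient of a convex function, so $J$ is symmetric and $0\preceq J\preceq I$. Therefore
$$h^TAJA^Th\ge\|JA^Th\|^2\ge\|h\|^2/\kappa^2 .$$
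Integrate along segments in direction $A^Th$. By Fubini's theorem for almost every starting point, and then by continuity,
$$\langle S(\zeta+A^Th)-S(\zeta),h\rangle\ge\|h\|^2/\kappa^2$$
whenever both points lie in the ball. Hence $y^*$ is an isolated multiplier. By Lemma 8(2), for $(z,y)$ near $(x^*,y^*)$,
$$\|e(y,z)\|\le\|y-y(z)\|\le\kappa^2\|r(y,z)\| .$$

*Case (c).* Consider Robinson's normal map [18],
$$\Theta(\zeta,y)=\big(\nabla\tilde f(\mathcal P_{\mathcal X}\zeta)+\zeta-\mathcal P_{\mathcal X}\zeta+A^Ty,\ A\mathcal P_{\mathcal X}\zeta\big).$$
It is a Lipschitz map of $\mathbb R^{n+m}$ into itself. Let $Z$ be the set where it is nondifferentiable or has a singular derivative. By Rademacher's theorem and the area formula [4], $\Theta(Z)$ is null. Assume $(-q,b)\notin\Theta(Z)$.

We have $\Theta(\zeta^*,y^*)=(-q,b)$, so $\Theta$ has an invertible derivative there. Near that point,
$$\|(\zeta,y)-(\zeta^*,y^*)\|\le C\|\Theta(\zeta,y)-(-q,b)\| .$$
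For $\zeta=w(z)-A^Ty$ and $x=x(y,z)$,
$$\Theta(\zeta,y)-(-q,b)=\big(\nabla f(x)-\nabla f(z)+z-x,\ r(y,z)\big).$$
Also $\|z-x^*\|\le\|z-x\|+\|\zeta-\zeta^*\|$. Thus there is $\kappa$ such that, for $(z,y)$ near $(x^*,y^*)$,
$$\|y-y^*\|+\|z-x^*\|\le\kappa\big(\|x(y,z)-z\|+\|r(y,z)\|\big). \tag{5.2}$$

In particular, the KKT pair is isolated. By Lemma 8(2), (5.2) also applies to $y(z)$. Write $e=e(y,z)$ and $r=r(y,z)$. Using (5.1) and $\|r\|\le\|e\|$,
$$\|e\|^2\le\|y-y(z)\|\,\|r\|\le2\kappa\|r\|\big(\|x-z\|+\|e\|\big).$$
So either $\|e\|\le\frac1{40}\|x-z\|$ or $\|e\|\le82\kappa\|r\|$. This is the local bound.

*Linear convergence in case (c).* The KKT pairs are isolated and form a compact set, so there are finitely many.

In a run with $\lambda\le1/\sigma(0)$, Lemma 4 gives $R_t\to0$ and $v^t\to0$. The sequence $(z^t,y^t)$ is bounded by Lemma 7, its steps tend to zero, and its limit points are KKT pairs. It therefore converges to one pair $(x^*,y^*)$. Since $\phi^t$ is nonincreasing and $\phi^t\ge P(z^t)\to f(x^*)$, we have $\phi^t\ge f(x^*)$.

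By (3.6), $G$ has a Lipschitz gradient as a function of $(y,w)$. Both $G$ and this gradient vanish at $(y^*,w^*)$. By (2.2), $P(z)\le f(x^*)+\|z-x^*\|^2$. Finally, $\bar y^t$ and $u^t$ are within $\|v^t\|/\lambda$ of $y^t$. For large $t$, (5.2) and Lemma 4 give
$$0\le\phi^t-f(x^*)\le C_\lambda\big(R_t^2+\|v^t\|^2\big)\le\frac{4C_\lambda}{\beta}(\phi^t-\phi^{t+1})$$
for some constant $C_\lambda$. Hence $\phi^t-f(x^*)$ and $R_t$ decay geometrically. By (5.2), so does the distance to $(x^*,y^*)$. ∎

**Remark 1.** Under compactness and $b\in\operatorname{int}(A\mathcal X)$ alone, Theorem 1 also gives the known rate $O(\epsilon^{-5/2})$. Let $\mu=\sqrt\epsilon\le1$, and apply Algorithm 1 from $(z^0,0)$ to
$$\text{minimize } f(x)+\tfrac18\|\xi\|^2\quad\text{subject to}\quad\tfrac12(Ax-b-\mu\xi)=0,\ \ x\in\mathcal X,\ \xi\in\mathbb R^m .$$
Here $\Delta$ can be chosen independently of $\mu$. The $\xi$-part of the dual error is $\frac\mu2(y-y(z))$, so (5.1) gives $\sigma(0)\le2/\mu$. An $\epsilon$-stationary solution is thus found in $O(\epsilon^{-5/2})$ iterations, and it satisfies $\|Ax-b-2\mu^2y\|\le6\epsilon$.

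Testing its stationarity against a point $x'\in\mathcal X$ with $Ax'-b=-2\rho y/\|y\|$ gives $(\rho-3\epsilon)\|y\|\le C$. Hence $x$ is $O(\epsilon)$-stationary for (1.1). Alternating this computation with the direct one gives the exponent $\min\{1+1/\theta,\,5/2\}$.
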